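# Forced Decay of the Restricted Isometry Constants of Partial Fourier Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blanchard, Cartis and Tanner constructed matrices whose restricted isometry constants (RICs) $\delta_k$ barely depend on $k$. We determine when rows of the $N\times N$ discrete Fourier matrix can behave in this way, with RICs taken over complex vectors. For fixed $j\ge2$, the ratio $\delta_k/\delta_j$ can be brought arbitrarily close to one, for every fixed $k\ge j$ and large $N$, exactly when $N$ has a prime factor at most $2j-2$. For odd $N$, $\delta_k$ is at least $\frac\pi2\cos\frac{\pi}{k+1}$ times the coherence, and $\pi/2$ is optimal. If $N$ has no small prime factor, an upper isometry bound of sufficiently high order implies a lower isometry bound of order $j$. Finally, suppose that $j$ columns approach linear dependence along a sequence in which the least prime factor of $N$ tends to infinity. Then the limit superior of the largest $k$-sparse eigenvalue grows at least like $k^{2/(\lfloor j/2\rfloor+1)}$, and this exponent is sharp.**

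***Index Terms*—Compressed sensing, restricted isometry constants, partial Fourier matrices, uncertainty principles, Fourier restriction**

## I. Introduction

Compressed sensing recovers sparse vectors from few linear measurements, which in many applications are Fourier coefficients. Its guarantees are commonly stated through the restricted isometry constants of Candès and Tao [1].

**Definition 1.** Let $A$ be a complex $n\times N$ matrix with $n<N$, and let $\chi^N(k)$ be the set of vectors in $\mathbb C^N$ with at most $k$ nonzero entries. Let $L_k^A$ and $U_k^A$ be the minimum and maximum of $\|Ax\|_2^2$ over unit vectors $x\in\chi^N(k)$. The *$k$-restricted isometry constant* of $A$ is
$$\delta_k^A=\max\{1-L_k^A,\ U_k^A-1\}.$$

We allow $k>N$, in which case $\chi^N(k)=\mathbb C^N$. If the columns have unit norm, then $\delta_1^A=0$ and $\delta_2^A$ equals the coherence $\mu^A=\max_{s\ne t}|\langle Ae_s,Ae_t\rangle|$.

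For the usual random ensembles, $\delta_k^A$ decays quickly as $k$ decreases. Blanchard, Cartis and Tanner showed that general matrices need not exhibit any appreciable decay.

**Theorem 1.** (Blanchard, Cartis, Tanner [2, Theorems 7, 8, 10]) *Let $\epsilon\in(0,1)$ and $k\ge2$.*

*(a) Some matrix has $\delta_1^A,\dots,\delta_k^A\in[1-\epsilon,1)$.*

*(b) If $\delta_k^B<1$, then some matrix with one more row and column than $B$ has $\delta_1^A,\dots,\delta_k^A\in[\delta_{k-1}^B,\delta_k^B]$.*

*(c) Some matrix has $\delta_k^A<1$ and $\mu^A>1-\epsilon$.*

Each example is built by adjoining one exceptional column. We ask whether Theorem 1 can be strengthened to Fourier measurements, where all columns play the same role. Write $\mathbb Z_N=\mathbb Z/N\mathbb Z$ and $\hat x(\omega)=\sum_{t\in\mathbb Z_N}x_te^{2\pi i\omega t/N}$. A set $\Omega\subset\mathbb Z_N$ of size $n$, with $0<n<N$, defines the *partial Fourier matrix*
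$$Ax=n^{-1/2}\big(\hat x(\omega)\big)_{\omega\in\Omega}.$$
Its columns have unit norm, so a run of nearly equal positive RICs must begin at an order $j\ge2$. Parseval's identity gives $U_k^A\le N/n$ for all $k$. Throughout, $p(N)$ denotes the least prime factor of $N$.

Random choices of $\Omega$ give small RICs [3]. The standard comparisons between different orders [4], [5] limit how fast RICs can grow, whereas we need inequalities that force growth. The divisors of $N$ are known to matter: Alexeev, Cahill and Mixon [6] showed that small RICs require $\Omega$ to be nearly equidistributed modulo small divisors. For prime $N$, Chebotarëv's theorem gives $L_j^A>0$ whenever $j\le n$; see Tao [7]. We use the following special case of its extension to abelian groups.

**Theorem 2.** (Meshulam [8]) *Let $G$ be a nontrivial finite abelian group, $p=p(|G|)$ and $j\le p$. The Fourier transform of a nonzero function on $G$ with at most $j$ nonzero values vanishes on at most a fraction $(j-1)/p$ of the characters.*

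These algebraic statements give no quantitative lower bound on $L_j^A$, and Fourier submatrices can be exponentially ill conditioned [9]. Our estimates rest on two results of harmonic analysis. Here $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure.

**Theorem 3.** (Nazarov [10]) *There is an absolute constant $C_0\ge1$ such that, for distinct integers $m_1,\dots,m_j$, complex coefficients $c_a$, and $E\subset\mathbb T$ of measure $|E|>0$,*
$$\sum_{a=1}^j|c_a|\le\Big(\frac{C_0}{|E|}\Big)^{j-1}\sup_{\theta\in E}\Big|\sum_{a=1}^jc_ae^{im_a\theta}\Big|.$$

**Theorem 4.** (Stein, Tomas; see [11, Ch. IX]) *Let $D\ge2$, and let $\sigma$ be a measure with smooth, compactly supported density on a smooth hypersurface in $\mathbb R^D$ of nonvanishing Gaussian curvature. With $r=2(D+1)/(D+3)$, every $h\in L^1\cap L^r(\mathbb R^D)$ satisfies $\int|\hat h|^2d\sigma\le C_\sigma\|h\|_r^2$.*

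Section II states the results and compares them with Theorem 1. Section III contains the proofs.

## II. Main Results

All matrices from now on are partial Fourier matrices with $N$ columns. The first result identifies the orders at which an arbitrarily long, nearly constant run of RICs can begin.

**Theorem 5.** *Let $j\ge2$.*

*(a) Fix $k\ge j$, $\delta\in(0,1)$ and $\epsilon>0$. For every sufficiently large $N$ with $p(N)\le2j-2$, some $A$ has*
$$\delta_j^A,\dots,\delta_k^A\in[\delta-\epsilon,\delta+\epsilon].$$

*(b) There is $c_j>0$, depending only on $j$, such that every $A$ with $p(N)>2j-2$ satisfies*
$$\delta_j^A\le(1-c_j)\,\delta_k^A\qquad\text{for all }k\ge(22j)^{j-1}.$$

For even $N$, the phenomena of Theorem 1 therefore persist from order two onward. In particular, $\delta_k^A<1$ is compatible with coherence arbitrarily close to one. For large prime $N$, decay is forced at every fixed order, by a factor independent of both dimensions of $A$. The next theorem measures this factor.

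**Theorem 6.** *(a) If $N$ is odd and $k\ge2$, then*
$$\delta_k^A\ge\frac\pi2\cos\Big(\frac{\pi}{k+1}\Big)\,\mu^A.$$

*(b) There is an absolute constant $C$ such that, if $j\ge2$, $p(N)>(20j)^{j-1}$ and $k\ge28^{j-1}$, then $\delta_j^A\le(1-C^{-j})\delta_k^A$.*

*(c) Fix $k\ge j\ge2$, $\delta\in(0,1)$ and $\epsilon>0$. For every sufficiently large $N$, some $A$ has*
$$\delta_k^A\le\delta+\epsilon,\qquad \mu^A\ge\frac2\pi\delta-\epsilon,\qquad \delta_j^A\ge(1-j2^{2-j})\delta-\epsilon.$$

Thus, over odd $N$, the supremum of the coherences compatible with $\delta_k^A<1$ tends to $2/\pi$ as $k\to\infty$. In Theorem 1(c) that supremum is one. Part (c) also shows that the relative gap in (b) must be exponentially small in $j$.

The same mechanism links the two sides of the isometry inequality. For a general matrix an upper bound on $U_k^A$ says little about $L_2^A$: repeating a column makes $L_2^A$ zero and at most doubles $U_k^A$. Partial Fourier matrices behave differently unless $N$ has a small prime factor.

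**Theorem 7.** *Let $j\ge2$ and $b\ge2$.*

*(a) There are $k$ and $c>0$, depending only on $j$ and $b$, such that $p(N)>b(j-1)$ and $U_k^A\le b$ imply $L_j^A\ge c$. If $p(N)\le b(j-1)$, then some $A$ has $U_N^A\le b$ and $L_j^A=0$.*

*(b) If $p(N)>(10bj)^{j-1}$, $k\ge(14b)^{j-1}$ and $U_k^A\le b$, then*
$$L_j^A\ge(12C_0b)^{-2(j-1)}.$$
*For every $N\ge j$, some $A$ has $U_N^A\le b$ and $L_j^A\le(b/\pi)^{-2(j-1)}$.*

Part (b) resembles Theorem 3, but it assumes nothing about the density $n/N$ of the sampling set. The role of the density is taken by a bound on submatrices whose number of columns is independent of $N$.

Theorem 7 shows that nearly dependent columns force large upper constants. Our last result gives the exact exponent of this growth.

**Theorem 8.** *Let $j\ge2$ and $\alpha_j=2/(\lfloor j/2\rfloor+1)$.*

*(a) Let $A_1,A_2,\dots$ have $N_1,N_2,\dots$ columns, with $p(N_v)\to\infty$ and $L_j^{A_v}\to0$. There is $c>0$, depending on the sequence, such that*
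$$\limsup_{v\to\infty}U_k^{A_v}\ge c\,k^{\alpha_j}\qquad\text{for every }k.$$

*(b) There are a constant $C_j$ and such a sequence, with every $N_v$ prime, for which $\limsup_vU_k^{A_v}\le C_jk^{\alpha_j}$ for every $k$.*

Two or three nearly dependent columns force linear growth, four or five force $k^{2/3}$, and six or seven force $k^{1/2}$. By (b), the order $k$ in Theorem 7 must be at least $(b/C_j)^{1/\alpha_j}$. A power of $b$ with exponent linear in $j$ is therefore necessary there.

## III. Proofs of Main Results

We begin with the examples. For a weight $f$ on $\mathbb Z_N$, put
$$q_f(x)=\frac1N\sum_\omega f(\omega)|\hat x(\omega)|^2.$$
A standard sampling argument replaces a weight by a set of rows.

**Lemma 9.** *Fix $B\ge1$, $k$ and $\epsilon>0$. If $N$ is sufficiently large and $f:\mathbb Z_N\to[0,B]$ has mean one, then some $A$ satisfies $\big|\|Ax\|_2^2-q_f(x)\big|\le\epsilon\|x\|_2^2$ on $\chi^N(k)$.*

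*Proof.* Put each $\omega$ in $\Omega$ independently with probability $f(\omega)/\sqrt N$. Set
$$Z_t=\sum_{\omega\in\Omega}e^{2\pi i\omega t/N},\qquad g_t=\frac1N\sum_\omega f(\omega)e^{2\pi i\omega t/N}.$$
Then $Z_t$ has mean $\sqrt N g_t$ and variance at most $\sqrt N$, and $|g_t|\le g_0=1$. By Bernstein's inequality and a union bound, some outcome has $|Z_t-\sqrt Ng_t|=O(N^{1/4}\sqrt{\log N})$ for all $t$. In particular $0<n=Z_0<N$.

The entries $Z_t/Z_0$ of $A^*A$ then differ from the entries $g_t$ of the matrix of $q_f$ by $O(N^{-1/4}\sqrt{\log N})$. On any $k$ columns, the error in operator norm is at most $k$ times this. □

If $f=1+\delta h$, where $h$ is real with mean zero and $|h|\le1$, then Parseval's identity gives
$$|q_f(y)-\|y\|_2^2|\le\delta\|y\|_2^2\qquad\text{for all }y.\tag{1}$$

*Proof of Theorem 5(a).* Let $p=p(N)$ and $r=\lceil p/2\rceil$, so that $r+1\le\min\{j,p\}$. Define $x$ by
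$$\hat x(\omega)=\prod_{l=0}^{r-1}\big(e^{2\pi i\omega/p}-e^{2\pi il/p}\big).\tag{2}$$
This vector is nonzero and supported on $\{0,N/p,\dots,rN/p\}$. Let $h(\omega)=(p-r)/r$ when $\omega\bmod p\in\{0,\dots,r-1\}$, and let $h(\omega)=-1$ otherwise. Then $h$ has mean zero and $|h|\le1$.

Since $\hat x$ is supported where $h=-1$, the weight $f=1+\delta h$ gives $q_f(x)=(1-\delta)\|x\|_2^2$. Now apply (1) and Lemma 9. □

*Proof of Theorem 6(c).* Take $h(\omega)=\operatorname{sgn}\sin(2\pi\omega/N)$, which has mean zero, and $f=1+\delta h$. Define $x\in\chi^N(j)$ by $\hat x(\omega)=(1+ie^{2\pi i\omega/N})^{j-1}$. Then
$$|\hat x(\omega)|^2=\big(2-2\sin(2\pi\omega/N)\big)^{j-1},\qquad\|x\|_2^2=\binom{2j-2}{j-1}\ge\frac{4^{j-1}}{2j}.$$
On the support of $1+h$ we have $|\hat x|^2\le2^{j-1}$. Hence $q_{1+h}(x)\le2^{j-1}\le j2^{2-j}\|x\|_2^2$, and
$$q_f(x)\le\big(1-\delta+\delta j2^{2-j}\big)\|x\|_2^2.$$
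For the vector with $j=2$, direct calculation gives
$$\frac{q_f(x)}{\|x\|_2^2}=1-\frac\delta N\sum_\omega|\sin(2\pi\omega/N)|\longrightarrow1-\frac{2\delta}\pi.$$
The three claims follow from (1) and Lemma 9 with tolerance $\epsilon/2$. □

The coherence bound uses only an arithmetic progression of columns.

*Proof of Theorem 6(a).* The matrix $H=A^*A-I$ is circulant. Choose $a\ne0$ with $|H_{0,a}|=\mu^A$, and let $r$ be the order of $a$ in $\mathbb Z_N$. Then $r$ is odd and $r\ge3$.

Suppose $r\ge k$. The classical sine window $w_l=\sqrt{2/(k+1)}\sin(\pi l/(k+1))$, $1\le l\le k$, satisfies $\sum w_l^2=1$ and $\sum w_lw_{l+1}=\cos(\pi/(k+1))$. Put $x_\theta=\sum_lw_le^{il\theta}e_{la}$. The real function $F(\theta)=x_\theta^*Hx_\theta$ satisfies $|F|\le\delta_k^A$. Taking its first Fourier coefficient gives, for a suitable $\theta_0$,
$$\mu^A\cos\frac\pi{k+1}=\frac1{2\pi}\int_0^{2\pi}F(\theta)\cos(\theta-\theta_0)\,d\theta\le\frac2\pi\delta_k^A.$$

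Suppose $r<k$. The block of $H$ on the subgroup generated by $a$ is circulant with trace zero. Its eigenvalues $\lambda_l$ lie in $[-\delta_k^A,\delta_k^A]$ and sum to zero. For some $\theta_0$,
$$\mu^A=\frac1r\sum_{l=0}^{r-1}\lambda_l\cos(2\pi l/r-\theta_0).$$
Under these constraints the sum is largest when $\lambda_l=\delta_k^A$ at the $(r-1)/2$ largest cosines, $\lambda_l=-\delta_k^A$ at the $(r-1)/2$ smallest, and the remaining $\lambda_l$ is zero. The first two sets are arcs on opposite sides of the remaining index. Therefore
$$\mu^A\le\frac{2\delta_k^A}r\sum_{l=1}^{(r-1)/2}\sin\frac{2\pi l}r=\frac{\delta_k^A}r\cot\frac\pi{2r}\le\frac2\pi\delta_k^A.\qquad□$$

For higher orders we use the fact that every translate of a nearly null vector is nearly null. On a suitable support these translates fill most of the dimensions, while the trace of the Gram matrix is fixed. Some eigenvalue must then be large. Dimension counts of this kind appear in Landau's density theorem [12] and in Elek's work on zero divisors [13]. The use of lexicographically least representations to count sumsets appears in [14].

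Let $G$ be $\mathbb Z_N$ or $\mathbb Z$. A *normalized form* is a translation-invariant Hermitian form $q$ on finitely supported vectors indexed by $G$, with $q(e_0)=1$. For $\eta>0$, put
$$\beta_x(\eta)=\int\frac{\eta}{\eta+|\hat x|^2},$$
where the integral is the average over $\mathbb Z_N$ or $\mathbb T$, respectively. We write $lS$ for the $l$-fold sumset of $S$, with $0S=\{0\}$.

**Lemma 10.** *Let $x$ be supported on a set $S\subset G$ of size $j\ge2$. Let $M\ge2$ be an integer, $l=M(j-1)-j$ and $F=(l+1)S$. Then $|F|\le(eM)^{j-1}$. If a normalized form satisfies $0\le q(y)\le b\|y\|_2^2$ for all $y$ supported on $F$, then for every $\eta>0$,*
$$q(x)\ge\eta\Big(1-\frac bM-b\,\beta_x(\eta)\Big).\tag{3}$$

*Proof.* Counting multisets gives $|F|\le\binom{M(j-1)}{j-1}\le(eM)^{j-1}$.

Write $S=\{s_1,\dots,s_j\}$ and $T=lS$. Represent each element of $lS$ as $\sum m_as_a$ by the lexicographically least $m\in\mathbb Z_{\ge0}^j$ with $\sum m_a=l$. Call the set of these representatives $E_l$, and define $E_{l+1}$ likewise. If $m\in E_{l+1}$ and $m_a>0$, then $m-e_a\in E_l$, since a smaller representative would yield one for $m$. Consequently
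$$(l+1)|F|=\sum_{m\in E_{l+1}}\sum_am_a\le\sum_{m\in E_l}\sum_a(m_a+1)=(l+j)|T|.$$
Thus $0\le|F|-|T|\le|F|/M$.

Let $\Phi$ be the matrix of $q$ on $F$, so that $0\preceq\Phi\preceq bI$ and $\operatorname{tr}\Phi=|F|$. Let $X$ be the $|F|\times|T|$ matrix whose columns are the translates of $x$ by elements of $T$. Then $\operatorname{tr}(\Phi XX^*)=|T|q(x)\ge0$. Taking the trace against $\Phi$ in
$$I\preceq\eta^{-1}XX^*+\eta(\eta I+XX^*)^{-1}$$
gives
$$|F|\le\frac{|T|q(x)}\eta+b\Big(|F|-|T|+\operatorname{tr}\,\eta(\eta I+X^*X)^{-1}\Big).$$
The matrix $\eta I+X^*X$ is the compression to $T$ of the convolution operator with symbol $\eta+|\hat x|^2$. For a positive invertible operator, the inverse of a compression is at most the compression of the inverse. The last trace is therefore at most $|T|\beta_x(\eta)$. Dividing by $|F|$ proves (3). □

We next need to bound $\beta_x$ uniformly in $N$. The following limit construction serves both for this and for Theorem 8.

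Let $x_v\in\chi^{N_v}(j)$ be unit vectors, with $N_v\ge j$. After a translation, write $x_v=\sum_{a=0}^{j-1}c_{a,v}e_{s_{a,v}}$ with distinct $s_{a,v}$ and $s_{0,v}=0$. For $m\in\mathbb Z^{j-1}$ and $\omega\in\mathbb Z_{N_v}$, define
$$\phi_v(m)=\sum_{a=1}^{j-1}m_as_{a,v}\in\mathbb Z_{N_v},\qquad\theta_v(\omega)=\Big(\frac{2\pi\omega s_{a,v}}{N_v}\Big)_{a=1}^{j-1}\in\mathbb T^{j-1}.$$
These maps satisfy
$$e^{im\cdot\theta_v(\omega)}=e^{2\pi i\omega\phi_v(m)/N_v}.\tag{4}$$
Pass to a subsequence on which $c_{a,v}\to c_a$, $p(N_v)\to p_\infty\le\infty$, and each statement $\phi_v(m)=0$ is eventually true or eventually false. The $m$ for which it is eventually true form a subgroup $\Lambda$. Put $\Gamma=\mathbb Z^{j-1}/\Lambda$, whose dual group is
$$K=\{\theta\in\mathbb T^{j-1}:e^{im\cdot\theta}=1\text{ for all }m\in\Lambda\}.$$

The function $P(\theta)=c_0+\sum_{a\ge1}c_ae^{i\theta_a}$ is a nonzero combination of $j$ distinct characters of $K$, and $\hat x_v-P\circ\theta_v\to0$ uniformly. No nonzero element of $\Gamma$ has finite order $r<p_\infty$, because such an $r$ is eventually invertible modulo $N_v$.

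**Lemma 11.** *For $j\ge2$ and $\gamma>0$ there is $\eta>0$ such that, for every $N\ge j$ and every unit $x\in\chi^N(j)$,*
$$\beta_x(\eta)\le\frac{j-1}{p(N)}+\gamma.$$

*Proof.* Otherwise take counterexamples $x_v$ for $\eta=1/v$ and pass to the limit above. By (4), the image under $\theta_v$ of the uniform measure has Fourier coefficients converging to the indicator of $\Lambda$. These measures therefore converge weakly to the Haar probability measure of $K$. Since $\beta_x$ is nondecreasing, every fixed $\eta>0$ satisfies
$$\int_K\frac\eta{\eta+|P|^2}\ge\frac{j-1}{p_\infty}+\gamma.$$
Letting $\eta\to0$ shows that the zero set of $P$ has measure at least $(j-1)/p_\infty+\gamma$. In particular $j\le p_\infty$.

Write $\Gamma\cong\mathbb Z^D\times\Gamma_0$ with $\Gamma_0$ finite. Correspondingly, $P(\theta,\xi)=\sum_{g\in\Gamma_0}P_g(\theta)\xi(g)$, where $\theta\in\mathbb T^D$ and $\xi$ is a character of $\Gamma_0$. For almost every $\theta$, the function $g\mapsto P_g(\theta)$ is nonzero and has at most $j$ nonzero values.

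If $\Gamma_0$ is trivial, the zero set of $P$ is therefore null. Otherwise $p(|\Gamma_0|)\ge p_\infty$, and Theorem 2 bounds its measure by $(j-1)/p_\infty$. Both cases give a contradiction. □

Combining these estimates gives the bound behind Theorems 5(b), 6(b) and 7.

**Lemma 12.** *Let $j\ge2$ and $b\ge2$. Let $q$ be a normalized form on $\mathbb Z_N$ with $0\le q(y)\le b\|y\|_2^2$ on $\chi^N(k)$, and let $x\in\chi^N(j)$ be a unit vector.*

*(a) Let $p_0$ be the least integer exceeding $b(j-1)$, and put $\gamma=1-b(j-1)/p_0$. If $p(N)\ge p_0$ and $k\ge(e\lceil2b/\gamma\rceil)^{j-1}$, then $q(x)\ge c(j,b)>0$.*

*(b) If $p(N)>(10bj)^{j-1}$ and $k\ge(14b)^{j-1}$, then $q(x)\ge(12C_0b)^{-2(j-1)}$.*

*Proof.* In both cases $N\ge j$, so the support of $x$ lies in a set $S$ of size $j$. After a translation, $0\in S$.

(a) Take $M=\lceil2b/\gamma\rceil$, and take $\eta$ from Lemma 11 with tolerance $\gamma/(4b)$. Then (3) gives $q(x)\ge\eta\gamma/4$.

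(b) Take $M=\lceil4b\rceil\le5b$ and $Q=2Mj$. By Dirichlet's approximation theorem, there is an integer $1\le\lambda\le Q^{j-1}$ such that every $\lambda s$, $s\in S$, has a representative modulo $N$ in $[-N/Q,N/Q]$. Since $\lambda<p(N)$, it is invertible modulo $N$.

Let $\tilde S\subset\mathbb Z$ be the set of these representatives, and let $\tilde x$ be the corresponding copy of $x$. Pull $q$ back to a normalized form on $\mathbb Z$ through the homomorphism $t\mapsto\lambda^{-1}t\bmod N$. As $l+1<Mj$, the set $F=(l+1)\tilde S$ lies in $(-N/2,N/2)$, where this homomorphism is injective. Also $|F|\le(5eb)^{j-1}\le k$. Thus Lemma 10 applies on $\mathbb Z$.

Since $\|\tilde x\|_1\ge1$, Theorem 3 shows that the Fourier transform of $\tilde x$ has modulus at most $u$ on a set of measure at most $C_0u^{1/(j-1)}$. Integrating over level sets gives
$$\beta_{\tilde x}(\eta)\le\int_0^1C_0(\eta/t)^{1/(2j-2)}\,dt\le2C_0\eta^{1/(2j-2)}.$$
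With $\eta=(8C_0b)^{-2(j-1)}$, inequality (3) yields $q(x)\ge\eta/2\ge(12C_0b)^{-2(j-1)}$. □

*Proof of Theorems 5(b) and 6(b).* Since $n<N$, we have $\delta_k^A>0$. Choose a unit $x\in\chi^N(j)$ and a sign $s$ with $s(\|Ax\|_2^2-1)=\delta_j^A$. The form
$$q(y)=\|y\|_2^2-\frac{s}{\delta_k^A}\big(\|Ay\|_2^2-\|y\|_2^2\big)$$
is normalized and lies between $0$ and $2\|y\|_2^2$ on $\chi^N(k)$. Moreover $q(x)=1-\delta_j^A/\delta_k^A$.

Apply Lemma 12 with $b=2$. In part (a), $p_0=2j-1$ and $\gamma=1/(2j-1)$, so $e\lceil2b/\gamma\rceil<22j$. This proves Theorem 5(b). Part (b) proves Theorem 6(b) with $C=(24C_0)^2$. □

*Proof of Theorem 7.* The lower bounds are Lemma 12 for $q(y)=\|Ay\|_2^2$.

If $p=p(N)\le b(j-1)$, let $r=\min\{j,p\}-1$ and $\Omega=\{\omega:\omega\bmod p\in\{0,\dots,r-1\}\}$. Then $U_N^A\le p/r\le b$, and (2) defines a nonzero null vector in $\chi^N(j)$.

For the example in (b), take $\Omega=\{0,\dots,n-1\}$ with $n=\lceil N/b\rceil$, so that $U_N^A\le b$. Define $x\in\chi^N(j)$ by
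$$\hat x(\omega)=\big(e^{2\pi i\omega/N}-e^{\pi i(n-1)/N}\big)^{j-1}.$$
Then $\|x\|_2\ge1$, while $|\hat x|\le(\pi/b)^{j-1}$ on $\Omega$. □

In Theorem 8 the sampled frequencies accumulate on the zero set of a $j$-term polynomial. We bound the dimension of that set using the known distinction between toral and atoral factors [15]. We then apply Knapp's example from restriction theory [11].

*Proof of Theorem 8(a).* Put $u_k=\limsup_vU_k^{A_v}$. Apply the limit construction to unit vectors $x_v\in\chi^{N_v}(j)$ with $\|A_vx_v\|_2\to0$. Now $p_\infty=\infty$, so $\Gamma\cong\mathbb Z^D$ and $K\cong\mathbb T^D$ with $D\le j-1$.

Along a further subsequence, the images under $\theta_v$ of the uniform measures on the row sets $\Omega_v$ converge weakly to a probability measure $\nu$. By (4), $\nu$ is supported on $K$, and $\int|P|^2d\nu=0$. Finitely many elements of $\mathbb Z^{j-1}$ that are distinct modulo $\Lambda$ eventually have distinct images under $\phi_v$. Hence
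$$\int|\hat y|^2d\nu\le u_k\|y\|_2^2\tag{5}$$
for every $y$ on $\mathbb Z^D$ with at most $k$ nonzero entries.

Regard $P$ as a Laurent polynomial in $D$ variables. The zero set of some irreducible factor $Q$ has positive $\nu$-measure. Put $Q^*(z)=\overline{Q(1/\bar z)}$, which equals $\overline Q$ on the torus. There are two cases.

1. *$Q^*$ is not a monomial multiple of $Q$.* Their common zero set has complex dimension at most $D-2$. Since the torus is totally real, the zeros of $Q$ on it have real dimension at most $D-2$. Set $m=D\le j-1$.

2. *$Q^*$ is a monomial multiple of $Q$.* The Newton polytope of $Q$ is then centrally symmetric. If its dimension is $m$, it has at least $2m$ vertices. It is a Minkowski summand of the Newton polytope of $P$, which therefore has at least as many vertices. Thus $2m\le j$. After a change of basis of $\mathbb Z^D$ and division by a monomial, $Q$ depends on $m$ variables. Project $\nu$ onto these variables. Inequality (5) persists, and the zeros of $Q$ in $\mathbb T^m$ have dimension at most $m-1$.

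A real algebraic set is a finite union of smooth manifolds. So $\nu$ gives positive mass to the image of $[0,1]^d$ under a smooth embedding into $\mathbb T^m$, where
$$d\le m-2,\ \ m\le j-1\qquad\text{or}\qquad d\le m-1,\ \ m\le\lfloor j/2\rfloor.\tag{6}$$

For a large integer $R$, divide the cube into $R^d$ equal subcubes. The image of one of them has mass at least $c_1R^{-d}$. By Taylor's theorem, its points have the form $\theta_0+w+w'$. Here $w$ lies in a fixed $d$-dimensional subspace $E$, $w'\in E^\perp$, $|w|\le C_1/R$ and $|w'|\le C_1/R^2$. The constants do not depend on $R$.

Let $B$ be the set of $t\in\mathbb Z^m$ whose projections onto $E$ and $E^\perp$ have lengths at most $R/(2C_1)$ and $R^2/(2C_1)$. Comparison with volume gives $|B|\asymp R^{2m-d}$ for large $R$, uniformly in $E$. The polynomial
$$\hat y(\theta)=\sum_{t\in B}e^{it\cdot(\theta-\theta_0)}$$
has real part at least $|B|\cos1\ge|B|/2$ on the chosen image, and $\|y\|_2^2=|B|$. By (5),
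$$u_{|B|}\ge\tfrac14c_1|B|R^{-d}\asymp R^{2(m-d)}.$$
Since $u_k$ is nondecreasing and at least one, $u_k\ge ck^{2(m-d)/(2m-d)}$ for all $k$. By (6), this exponent is at least $4/(j+1)\ge\alpha_j$ in the first case, and at least $\alpha_j$ in the second. □

For sharpness we place the frequencies near a curved part of a zero set.

*Proof of Theorem 8(b).* Let $D=\lfloor j/2\rfloor$ and
$$P(\theta)=\sum_{a<D}\cos\theta_a-D\cos\theta_D.$$
This polynomial has $2D\le j$ terms and vanishes at $\theta^0=(0,\dots,0,\arccos(1-1/D))$. We claim that its zero set carries a probability measure $\sigma$ with
$$\int|\hat y|^2d\sigma\le C_jk^{\alpha_j}\|y\|_2^2\tag{7}$$
for every $k$ and every $k$-sparse $y$ on $\mathbb Z^D$.

For $D=1$, take the point mass at $\theta^0$. For $D\ge2$, the gradient of $P$ at $\theta^0$ is a nonzero multiple of $e_D$, and its Hessian on the tangent space is $-I$. The zero set therefore has nonvanishing Gaussian curvature near $\theta^0$. Let $\sigma$ be a smooth probability density on this part, supported in $(-\pi,\pi)^D$.

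Apply Theorem 4 to the function $h$ equal to $y_t$ on the unit cube centered at each $t\in\mathbb Z^D$. On $(-\pi,\pi)^D$ we have $|\hat h|\ge(2/\pi)^D|\hat y|$. By Hölder's inequality, $\|h\|_r^2=\|y\|_r^2\le k^{2/(D+1)}\|y\|_2^2$. This proves (7).

For $v\ge j$, let $F_v$ be the convolution of $\sigma$ with the product Fejér kernel whose frequencies lie in $[-v,v]^D$. It is a nonnegative trigonometric polynomial of mean one. Its form $y\mapsto\int|\hat y|^2F_v$ obeys the bound (7), since modulation preserves supports and norms. Also $\int|P|^2F_v\to0$.

Put $W=2v^2+1$ and let $N>W^D$ be prime. The homomorphism $\phi(m)=\sum_am_aW^{a-1}\bmod N$ is injective on the integer box $[-v^2,v^2]^D$. Define the weight
$$f(\omega)=F_v\big(2\pi\omega(1,W,\dots,W^{D-1})/N\big).$$
Its Fourier coefficient at $\phi(m)$ equals that of $F_v$ at $m$ for every $m$ in this box. Its coefficients vanish outside $\phi([-v,v]^D)$. In particular $f$ has mean one.

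Given a set of $k\le v$ points in $\mathbb Z_N$, join two points when their difference lies in $\phi([-v,v]^D)$. The matrix of $q_f$ on this set is block diagonal over the connected components. Along a spanning tree, a translate of each component lifts to $\mathbb Z^D$ with all differences in $[-v^2,v^2]^D$. Each block is therefore the matrix of the form of $F_v$ on at most $k$ points. Hence $q_f(y)\le C_jk^{\alpha_j}\|y\|_2^2$ on $\chi^N(k)$ for all $k\le v$.

Placing the coefficients of $P$ at the points $\phi(\pm e_a)$ gives a vector $x\in\chi^N(j)$ of fixed positive norm, with $q_f(x)=\int|P|^2F_v$. Finally, $f\le\max F_v$ independently of $N$. For a sufficiently large prime $N=N_v$, Lemma 9 supplies a matrix $A_v$ that approximates $q_f$ within $1/v$ on unit $v$-sparse vectors. This sequence has the required properties. □

## IV. Conclusions

Whether the examples of [2] have Fourier counterparts depends on the least prime factor of the signal length. Arbitrarily long, nearly constant runs of RICs can begin at order $j$ exactly when that factor is at most $2j-2$. Otherwise some decay is forced, although it can be modest: for odd lengths, the smallest possible ratio $\delta_k/\delta_2$ tends to $\pi/2$. The effect is much stronger near linear dependence. As the least prime factor tends to infinity, $j$ asymptotically dependent columns force the upper constants to grow with the sharp exponent $2/(\lfloor j/2\rfloor+1)$.

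We have not determined the smallest order $k$ for which Theorem 5(b) holds, and our proof gives no explicit $c_j$ outside the cases covered by Theorem 6. We also leave open whether the constant in Theorem 8(a) can be chosen to depend on $j$ alone.
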